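# Efficient Compressive Sensing Using Weighted Bounded-Degree Graphs That Barely Expand

Claude

*Autonomous unpublished manuscript*

**Abstract—** The expander-based sensing scheme of Xu and Hassibi needs every small set of variable nodes to have more than $3c/4$ neighbors per node, where $c$ is the left degree. With adjacency matrices, expansion below $c/2$ does not even guarantee a unique solution. We ask how much expansion is needed when the edges may carry weights, and show that for bounded-degree graphs the threshold is 1. Suppose that all sets of at most $\alpha n$ of the $n$ variable nodes expand by a fixed factor $h>1$. Then the edges can be weighted by bounded powers of two so that the following holds for every real signal, of arbitrary signs, with $k\le\gamma n$ nonzero entries. A set of size $O(k)$ containing the support is found in $O(n)$ operations. The entries are then found exactly in $O(kb)$ operations if they are $b$-bit integers, and in $O(k^2)$ operations in general. Here $\gamma>0$ is a small constant depending on $\alpha$, $h$ and the degrees. The recovery algorithms are deterministic, while the weights come from a randomized construction. No factor $h<1$ suffices. If $h$ exceeds a polylogarithmic function of the degrees, another weighting gives exact recovery of real signals in $O(n)$ operations. Approximately sparse signals are also treated.

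## I. INTRODUCTION

Sparse measurement matrices make fast signal recovery possible. Building on expander codes [2], Xu and Hassibi [1] showed that the adjacency matrix of a bounded-degree bipartite graph can recover every $k$-sparse vector in $\mathbb R^n$ in $O(n)$ operations, with $k$ proportional to $n$. Their condition is that each small set $X$ of variable nodes has more than $\beta c|X|$ neighbors, where $c$ is the left degree and $\beta=3/4$. The proof uses two facts. Such a set has many *unique neighbors*, which are measurements involving only one of its nodes. Moreover, the unique neighbors of a node all report the same value, because every nonzero entry of the matrix is 1.

Most later work also rests on unique neighbors. The sensing algorithms of [3], [4], [5] need $\beta\ge3/4$. For binary codes, Viderman [6] obtained linear-time decoding for $\beta>2/3-1/(6c)$ and showed that $\beta>1/2$ is necessary. For nonnegative signals $\beta>1/2$ suffices [7]. Smaller values of $\beta$ have been reached by replacing each check with the several equations of an inner code [8], [9].

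There is another freedom, which costs no measurements: one can keep the graph and change the nonzero entries. The closest earlier result is due to Khajehnejad, Dimakis, Xu and Hassibi [10]. They showed that if $|N(X)|\ge|X|$ for all $|X|\le K$, then a perturbed adjacency matrix recovers *nonnegative* signals with about $K/c$ nonzero entries. Nonnegativity is essential to that argument. With a nonnegative signal and matrix, a zero measurement shows that all its variables are zero. With a signed signal it may hide a cancellation. We know of no earlier guarantee of efficient recovery for all signed sparse signals that assumes only bounded degrees and vertex expansion below $c/2$.

In this paper we give such a guarantee for every bounded-degree graph in which $|N(X)|\ge h|X|$ for $|X|\le\alpha n$, where $h>1$ is any constant. With suitable bounded integer weights, and $k$ up to a small constant fraction of $n$, the support is confined to $O(k)$ candidates in $O(n)$ operations. Each further bit of the entries then costs $O(k)$ operations, with an overhead of $O(k\log k)$ for non-integer signals. In the notation above, the requirement falls from $\beta=3/4$ to $\beta>1/c$, and the threshold $h=1$ cannot be lowered. The result concerns which graphs can be used. It does not reduce the number of measurements achieved by the best graphs, and its constants are poor.

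The proof has two parts. The first is a linear-time procedure that restores the expansion of small sets, almost without loss, after the nonzero measurements have been deleted. It belongs to the family of expander pruning arguments [11], [12]. The difficulty here is that large sets do not expand, since there are fewer checks than variables, so a global search for a non-expanding set is of no use. The second part replaces unique neighbors by measurements in which one term is much larger than all the others. Breaking ties by random exponents is suggested by the isolation lemma [13], and solving shifted equations one digit at a time is the idea of ZigZag decoding [14], [15]. The plan of first finding a superset of the support is taken from [6], [10].

Section II sets up the problem. Section III constructs the weights and analyzes the algorithms. Section IV deals with approximately sparse signals, and Section V gives examples that limit what can be improved.

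## II. BACKGROUND AND PROBLEM FORMULATION

Let $G$ be a bipartite graph with $n$ variable nodes of degree at most $c$ and $m\le n$ check nodes of degree at most $d$, where $c,d\ge2$. We write $N(\cdot)$ for the neighbors of a node or a set of nodes. A *weighting* of $G$ is an $m\times n$ real matrix $A$ with $A_{ij}=0$ whenever check $i$ is not joined to variable $j$. We observe

$$y=Ax, \tag{1}$$

where the support $S$ of $x$ has at most $k$ elements. Given $G$, the problem is to choose one weighting from which all such $x$ can be recovered quickly.

**Definition 1 (Expander).** *$G$ is a $(K,h)$ expander if $|N(X)|\ge h|X|$ for every set $X$ of at most $K$ variable nodes.*

Throughout Sections III and IV, $G$ is a $(K,h)$ expander with $h>1$. Put

$$D=cd,\qquad u=\max\{6,\lceil 6/(h-1)\rceil\},\qquad \varepsilon=1/u,$$

so that $1+6\varepsilon\le\min\{h,2\}$. We assume that

$$1\le k\le K/D^{4u+1}. \tag{2}$$

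For $K=\alpha n$ this allows $k=\Theta(n)$. As in [1], an arithmetic operation or a comparison has unit cost. Implied constants depend only on $c$, $d$ and $h$.

Two variable nodes are *adjacent* if they share a check. Distance and connectedness of variable nodes refer to this relation. We use three elementary facts.

- At most $D^\rho|X|$ nodes lie within distance $\rho$ of a set $X$.
- Different connected components of $X$ have disjoint neighborhoods.
- A given node lies in at most $D^{2s}$ connected sets of size $s$, since each such set is traced out by a walk of $2(s-1)$ steps from that node.

## III. WEIGHTED EXPANDER GRAPHS AND EFFICIENT ALGORITHMS

### A. The Weights

We use the Lovász local lemma in the following form.

**Lemma 1 (Avoiding bad sets).** *Let the check nodes carry independent random labels. For each nonempty connected set $X$, let $E_X$ be an event determined by the labels in $N(X)$, with $\Pr(E_X)\le(8D^3)^{-|X|}$. Then with positive probability no $E_X$ occurs.*

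*Proof:* Write $X'\sim X$ if $N(X')$ meets $N(X)$. By the general local lemma [16], it suffices to find $\theta_X\in(0,1)$ such that $\Pr(E_X)\le\theta_X\prod_{X'\sim X}(1-\theta_{X'})$. Take $\theta_X=(4D^3)^{-|X|}$. Each $X'\sim X$ contains a node within distance 1 of $X$, so

$$\sum_{X'\sim X}\theta_{X'}\le D|X|\sum_{s\ge1}(4D)^{-s}\le |X|/2.$$

Since $1-\theta\ge4^{-\theta}$ for $0\le\theta\le1/2$, we get

$$\prod_{X'\sim X}(1-\theta_{X'})\ge2^{-|X|}, \tag{3}$$

and the required inequality follows. ∎

Define the constants

$$\mu=\lceil\log_2(8d)\rceil,\qquad Q=\big(8D^3(2\mu d^2)^c\big)^u.$$

The weight of each edge will be

$$A_{ij}=2^{w_{ij}},\qquad w_{ij}\in\{0,1,\dots,Q-1\}. \tag{4}$$

**Definition 2 (Ties and dominance).** *Let $X$ be a set of variable nodes with integer levels $\xi_j$, $j\in X$. A check $i$ is tied in $X$ if two distinct nodes $j,j'\in X\cap N(i)$ satisfy*

$$|(w_{ij}+\xi_j)-(w_{ij'}+\xi_{j'})|<\mu. \tag{5}$$

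*A node $j\in X\cap N(i)$ dominates $i$ in $X$ if $w_{ij}+\xi_j\ge w_{ij'}+\xi_{j'}+\mu$ for every other $j'\in X\cap N(i)$.*

One should think of $2^{\xi_j}$ as the size of the $j$-th entry of a signal or of an error. The signal can create ties along a spanning forest of $X$. The next lemma says that it can do little more.

**Lemma 2 (Few ties).** *The exponents in (4) can be chosen so that, for every $X$ and every choice of levels, at most $(1+\varepsilon)|X|$ checks are tied in $X$.*

*Proof:* By summing over components, it is enough to treat connected $X$. Choose the exponents independently and uniformly. Let $s=|X|$, and let $E_X$ be the event that some choice of levels gives more than $(1+\varepsilon)s$ tied checks.

Record the tied checks and, for each one, an ordered pair $(j,j')$ satisfying (5) together with the integer inside the absolute value. There are at most $(2\mu d^2)^{cs}$ possible records.

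Fix a record with more than $(1+\varepsilon)s$ checks. View its checks as the edges $jj'$ of a multigraph on $X$, choose a spanning forest, and condition on the exponents at the forest checks. For any levels that agree with the record, this determines $\xi_j-\xi_{j'}$ whenever $j$ and $j'$ lie in the same tree. Each of the remaining checks of the record, of which there are more than $\varepsilon s$, then requires $w_{ij}-w_{ij'}$ to take one prescribed value. These requirements are independent, and each has probability at most $1/Q$. Therefore

$$\Pr(E_X)\le(2\mu d^2)^{cs}Q^{-\varepsilon s}=(8D^3)^{-s},$$

and Lemma 1 applies. ∎

Unless stated otherwise, $A$ now denotes a weighting given by Lemma 2. Put

$$P=Q+\mu,\qquad \sigma=\frac{1+2\varepsilon}{1+\varepsilon},\qquad \Lambda(s)=2^{P(1+\log_\sigma s)}.$$

The function $\Lambda$ is increasing and grows like a fixed power of $s$.

**Lemma 3 (Dominance).** *Let $X$ be a nonempty set of variable nodes and $Z$ a set of checks such that*

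$$|N(X')\cap Z|\ge(1+2\varepsilon)|X'|\quad\text{for all }X'\subseteq X. \tag{6}$$

*(i) For any levels on $X$, with maximum $\xi^*$, some node $j$ with $2^{\xi_j}\ge2^{\xi^*}/\Lambda(|X|)$ dominates a check of $Z$ in $X$.*

*(ii) Every vector $v$ supported in $X$ satisfies*

$$\|v\|_\infty\le4\Lambda(|X|)\max_{i\in Z}|(Av)_i|.$$

*Proof:* Let $X_t=\{j\in X:\xi_j\ge\xi^*-tP\}$. Since $|X_0|\ge1$, some integer $0\le t\le\log_\sigma|X|$ has $|X_{t+1}|<\sigma|X_t|$. By (6),

$$|N(X_t)\cap Z|\ge(1+2\varepsilon)|X_t|>(1+\varepsilon)|X_{t+1}|.$$

Lemma 2 therefore gives a check $i\in N(X_t)\cap Z$ that is not tied in $X_{t+1}$.

Let $j$ maximize $w_{ij}+\xi_j$ over $X_{t+1}\cap N(i)$. The maximum is at least $\xi^*-tP$, and every other node of $X_{t+1}\cap N(i)$ falls short of it by at least $\mu$. A neighbor $j'$ of $i$ in $X\setminus X_{t+1}$ has

$$w_{ij'}+\xi_{j'}<Q+\xi^*-(t+1)P=\xi^*-tP-\mu.$$

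Thus $j$ dominates $i$ in $X$. As $\xi_j\ge\xi^*-(t+1)P$, claim (i) follows.

For (ii), we may assume that $v\ne0$ and that $X$ is its support. Take $\xi_j=\lceil\log_2|v_j|\rceil$, and let $i$ and $j$ be given by (i). Since $d2^{-\mu}\le1/8$,

$$|(Av)_i|\ge2^{w_{ij}+\xi_j}\Big(\frac12-\frac18\Big)\ge\frac{2^{\xi_j}}4\ge\frac{\|v\|_\infty}{4\Lambda(|X|)}.\qquad∎$$

### B. Locating the Support

Let $T$ be a set of checks, which in the application will be the nonzero measurements. For sets $L$ and $X$ of variable nodes, write

$$N_L(X)=N(X)\setminus(T\cup N(L)).$$

We look for a small set $L$ such that all small sets outside $L$ still expand under $N_L$. Lemma 3 will then force the signal to vanish outside $L$. This subsection does not involve the weights. Its basic tool is an approximate form of Hall's theorem.

**Lemma 4 (Approximate matching).** *Consider a bipartite graph with left set $B$ and left degrees at most $c$, and positive integers $p,q,H$ with $p\le2q$. In $O(Hpq|B|)$ operations one can find $Y\subseteq B$ such that, in this graph,*

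*(i) $|N(Y)|\le(p/q)|Y|+2|B|/H$;*

*(ii) $|N(X)|\ge(p/q)|X|$ for all $X\subseteq B\setminus Y$.*

*Proof:* Replace each left node by $p$ copies and each right node by $q$ copies, joining all copies of joined nodes. Run up to $H$ phases of the Hopcroft–Karp matching algorithm [17]. A phase takes linear time and increases the length of the shortest augmenting path by at least two. The resulting matching thus has no augmenting path with fewer than $2H+1$ edges.

Let $Y_a$ be the set of left nodes having a copy that can be reached from an unmatched left copy by an alternating path with at most $2a$ edges. For $a<H$, every copy of a node in $N(Y_a)$ is matched, since otherwise there would be a short augmenting path. Its partner is a copy of a node in $Y_{a+1}$. Hence

$$q|N(Y_a)|\le p|Y_{a+1}|.$$

The sets $Y_a$ increase, so some $0\le a<H$ has $|Y_{a+1}|-|Y_a|\le|B|/H$. Taking $Y=Y_a$ gives (i). All copies of nodes outside $Y_0$ are matched, which gives (ii). ∎

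The algorithm works in rounds $t=1,2,\dots$, with parameters

$$q_t=ut(t+1),\qquad \kappa_t=1+2\varepsilon+\frac{4\varepsilon}{t},\qquad W_t=D^{2q_t},$$

$$p_t=q_t\kappa_t-2,\qquad H_t=2q_tW_tW_{t+1}.$$

Note that $p_t$ is a positive integer, $\kappa_t\le2$, and $\kappa_{t+1}=\kappa_t-4/q_t$.

**Algorithm 1.**

1. *Set $L=\emptyset$, $F=N(T)$ and $t=1$.*
2. *If $F=\emptyset$, output $L$ and stop. Otherwise set $\Delta=\emptyset$.*
3. *Let $B$ be the set of variable nodes outside $L\cup\Delta$ within distance $q_t$ of $F\cup\Delta$ in $G$. Apply Lemma 4, with $p_t,q_t,H_t$, to the subgraph induced by $B$ and $N_{L\cup\Delta}(B)$. Call the result $Y$.*
4. *If $|Y|>|F|/W_{t+1}$, add $Y$ to $\Delta$ and return to step 3. Otherwise add $\Delta$ to $L$, set $F=Y$, increase $t$ by one and return to step 2.*

The set $F$ marks the places where expansion may still fail. Each round gives up a little expansion in return for a much smaller $F$. The search is kept near $F\cup\Delta$ so that it never encounters a set of more than $K$ nodes.

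**Lemma 5 (Induction).** *Suppose that at the start of round $t$ the set $F$ is nonempty and*

*(a) $W_t|F|\le K$;*

*(b) $|N_L(X)|\ge\kappa_t|X|$ for every $X$ disjoint from $L\cup F$ with $|X|\le K$.*

*Then:*

*(i) throughout the round $|\Delta|\le2q_t|F|$ and $|B|\le W_t|F|$, and step 3 is executed at most $2q_tW_{t+1}+1$ times;*

*(ii) conditions (a) and (b) hold at the start of round $t+1$.*

*Proof:* Write $q=q_t$ and $\kappa=\kappa_t$. We claim that each enlargement of $\Delta$ preserves the inequalities

$$|N_L(\Delta)|\le(\kappa-1/q)|\Delta|,\qquad |\Delta|\le2q|F|, \tag{7}$$

which hold for $\Delta=\emptyset$. Given (7), we have

$$|B\cup\Delta|\le D^q(1+2q)|F|\le W_t|F|\le K. \tag{8}$$

If $|Y|>|F|/W_{t+1}$, then Lemma 4(i) and (8) give

$$|N_{L\cup\Delta}(Y)|\le\Big(\kappa-\frac2q\Big)|Y|+\frac{|F|}{qW_{t+1}}\le\Big(\kappa-\frac1q\Big)|Y|.$$

Let $\Delta'=\Delta\cup Y$. The set $N_L(\Delta')$ is the disjoint union of $N_L(\Delta)$ and $N_{L\cup\Delta}(Y)$, so the first inequality in (7) holds for $\Delta'$. By (8) we may apply (b) to $\Delta'\setminus F$, obtaining

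$$\kappa(|\Delta'|-|F|)\le|N_L(\Delta')|\le(\kappa-1/q)|\Delta'|.$$

Thus $|\Delta'|\le\kappa q|F|\le2q|F|$, which proves the claim. Each enlargement adds more than $|F|/W_{t+1}$ nodes, and (i) follows.

For (ii), let $B$, $\Delta$ and $Y$ have their final values in the round. Condition (a) persists because $W_{t+1}|Y|\le|F|\le K$. To check (b), take $X$ disjoint from $L\cup\Delta\cup Y$ with $|X|\le K$. For some $\rho\in\{1,\dots,q\}$, at most $|X|/q$ nodes of $X$ are at distance exactly $\rho$ from $F\cup\Delta$. Let $X_{\rm in}$ and $X_{\rm out}$ be the nodes of $X$ at distance less than $\rho$ and greater than $\rho$, respectively. These two sets share no check.

Since $X_{\rm in}\subseteq B\setminus Y$, Lemma 4(ii) gives

$$|N_{L\cup\Delta}(X_{\rm in})|\ge(\kappa-2/q)|X_{\rm in}|.$$

The set $X_{\rm out}$ is at distance at least 2 from $F\cup\Delta$, so it avoids $F$ and shares no check with $\Delta$. By (b),

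$$|N_{L\cup\Delta}(X_{\rm out})|=|N_L(X_{\rm out})|\ge\kappa|X_{\rm out}|.$$

Adding the two bounds yields

$$|N_{L\cup\Delta}(X)|\ge\Big(\kappa-\frac2q\Big)\Big(1-\frac1q\Big)|X|\ge\Big(\kappa-\frac4q\Big)|X|=\kappa_{t+1}|X|.\qquad∎$$

**Theorem 1 (Validity of Algorithm 1).** *Assume (2) and $|T|\le ck$. Algorithm 1 stops after $O(n)$ operations with a set $L$ such that $|L|\le(4u+1)Dk\le K$ and*

$$|N_L(X)|\ge(1+2\varepsilon)|X|\quad\text{whenever }X\cap L=\emptyset,\ |X|\le K. \tag{9}$$

*Proof:* Let $F_t$ be the set $F$ at the start of round $t$. We have $|F_1|\le Dk$ and $W_1=D^{4u}$, so (2) gives (a) for $t=1$. A set disjoint from $N(T)$ has no neighbor in $T$, and $\kappa_1\le h$, so (b) also holds. Lemma 5 now applies in every round, and

$$|F_t|\le|F_1|/(W_2\cdots W_t).$$

Hence $F$ eventually becomes empty, at which point (b) implies (9). Moreover,

$$|L|\le\sum_t2q_t|F_t|\le\Big(4u+\sum_{t\ge2}\frac{2q_t}{W_t}\Big)|F_1|\le(4u+1)Dk,$$

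which is at most $K$ by (2).

By Lemmas 4 and 5, round $t$ takes $O(q_t^4W_t^2W_{t+1}^2|F_t|)=O(W_{t+1}^5|F_t|)$ operations, including the breadth-first searches that produce $B$. Apart from $O(n)$ operations of initialization, the total is at most a constant times

$$|F_1|\sum_{t\ge1}\frac{W_{t+1}^5}{W_2\cdots W_t}.$$

The logarithm of the numerator is $O(t^2)$, while that of the denominator grows like $t^3$. The series therefore converges, and the rounds cost $O(k)$ altogether. ∎

### C. Recovering the Values

Once $L$ is known, we improve one entry at a time. Following [1], we call $g_i=y_i-(A\hat x)_i$ the *gap* of an estimate $\hat x$ at check $i$. In place of a majority of equal gaps we use a single dominated check. The algorithm takes two integers: $b$, with $\|x\|_\infty\le2^b$, and a lowest level $a$.

**Algorithm 2.**

1. *Set $\hat x=0$, $U=L$, and $\xi_j=b$ for all $j\in L$.*
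2. *Find a node $j\in U$ with $\xi_j>a$ that dominates some check $i$ in $U$. If there is none, output $\hat x$ and stop.*
3. *Round $g_i/A_{ij}$ to the nearest multiple of $2^{\xi_j-2}$ and add it to $\hat x_j$. Then decrease $\xi_j$ by one and return to step 2.*

*In the integer version, take $a=-2$. As soon as $\xi_j=-2$, round $\hat x_j$ to the nearest integer and remove $j$ from $U$.*

**Lemma 6 (Decrease of the error).** *Let $1\le|L|\le K$, let $x$ be supported in $L$ with $\|x\|_\infty\le2^b$, and let $y=Ax+e$ with $\|e\|_\infty\le2^{a-1}$. Algorithm 2 performs at most $|L|\max\{b-a,0\}$ updates, each of constant cost, and its output satisfies*

$$\|x-\hat x\|_\infty\le2^a\Lambda(|L|).$$

*If $x$ is an integer vector, $b\ge0$ and $e=0$, the integer version outputs $x$.*

*Proof:* We show that $|x_j-\hat x_j|\le2^{\xi_j}$ at all times for $j\in U$, and that removed nodes have no error. Suppose that $j$ dominates $i$ and $\xi_j>a$. Then

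$$\Big|\frac{g_i}{A_{ij}}-(x_j-\hat x_j)\Big|\le d\,2^{\xi_j-\mu}+|e_i|\le\Big(\frac18+\frac14\Big)2^{\xi_j}.$$

Rounding adds at most $2^{\xi_j}/8$, so the new error is at most $2^{\xi_j-1}$. In the integer version a node is removed when its error is at most $1/4$, and rounding makes it exact.

Every update lowers a level, which bounds their number. Since $|g_i/A_{ij}|\le2^{\xi_j+1}$, the rounding in step 3 needs a constant number of comparisons. An update affects at most $c$ checks, so the gaps and the list of pairs eligible in step 2 can be maintained at constant cost.

Condition (6) holds for every subset of $L$ when $Z$ is the set of all checks. At termination every dominating node has level at most $a$, so Lemma 3(i) gives $2^{\xi^*}\le2^a\Lambda(|L|)$. In the integer version all nodes of $U$ have level above $a$. Lemma 3(i) then shows that the algorithm cannot stop until $U$ is empty. ∎

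Combining the two algorithms gives our main result.

**Theorem 2 (Recovery with any expansion above one).** *Let $G$ be a $(K,h)$ expander with $h>1$ and degrees at most $c$ and $d$. There is a weighting of the form (4) such that, for every $k$ satisfying (2) and every $x\in\mathbb R^n$ with at most $k$ nonzero entries, the following can be computed deterministically from $y=Ax$:*

*(i) a set of at most $(4u+1)cdk$ indices containing the support of $x$, in $O(n)$ operations, using only the positions of the nonzero entries of $y$;*

*(ii) the vector $x$, in $O(n+kb)$ operations, if its entries are integers of magnitude at most $2^b$ for a given integer $b\ge1$;*

*(iii) a vector $\hat x$ with $\|x-\hat x\|_\infty\le\delta$, in $O(n+k\log(kR/\delta))$ operations, given $R\ge\|x\|_\infty$ and $0<\delta\le R/2$;*

*(iv) the vector $x$, in $O(n+k^2)$ operations, with no assumption on its entries.*

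*Proof:* Let $T=\{i:y_i\ne0\}$. Then $T\subseteq N(S)$, so $|T|\le ck$. Let $L$ be the output of Algorithm 1, let $Z$ be the set of checks outside $T\cup N(L)$, and let $v$ be the restriction of $x$ to $S\setminus L$. For $i\in Z$ we have $(Av)_i=y_i=0$. If $S\setminus L$ were nonempty, it would satisfy (6) by (9), and Lemma 3(ii) would give $v=0$, a contradiction. This proves (i). If $L$ is empty then $x=0$, so assume that it is not.

Claim (ii) is the integer version of Lemma 6. Claim (iii) follows from the same lemma with $b=\lceil\log_2R\rceil$ and $a=\lfloor\log_2(\delta/\Lambda(|L|))\rfloor$.

For (iv), Lemma 3(ii) shows that the submatrix $A_L$ of columns in $L$ has full column rank. In exact arithmetic, the conjugate gradient method [18] solves the positive definite system $A_L^{\mathsf T}A_Lz=A_L^{\mathsf T}y$ in at most $|L|$ iterations. Each costs $O(|L|)$ operations. ∎

*Remarks:* The matrix does not depend on $b$ or $\delta$. In (ii), all measurements, gaps and estimates have $b+O(1)$ bits.

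The hypothesis on $G$ can be certified by an eigenvalue. If $G$ is $(c,d)$-regular and its adjacency matrix has second singular value $\lambda_2$, Tanner's bound [19] gives

$$|N(X)|\ge \frac{c^2|X|}{\lambda_2^2+cd|X|/n}.$$

So any $\lambda_2<c$ suffices, with $K=(c^2-\lambda_2^2)n/(2cd)$ and $h=2c^2/(c^2+\lambda_2^2)$.

The weights can be found in expected polynomial time, with failure probability $O(n^{-3})$. Run the Moser–Tardos algorithm [20] on the events of Lemma 2 with $|X|\le\log_2n$. There are polynomially many, and each can be tested in polynomial time by listing its records. By [21], any other event $E_X$ holds at termination with probability at most $\Pr(E_X)\prod_{X'\sim X}(1-\theta_{X'})^{-1}$. By (3), these probabilities sum to at most $n\sum_{s>\log_2n}(4D)^{-s}=O(n^{-3})$.

### D. Two Other Weightings

If the weights need not be integers, almost any choice works. In particular, the adjacency matrix can be repaired by an arbitrarily small perturbation, as it can for nonnegative signals in [10].

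**Theorem 3 (Generic weights).** *Let $G$ and $k$ be as in Theorem 2. Claims (i) and (iv) hold for every weighting whose edge weights are algebraically independent over $\mathbb Q$, and hence for almost every weighting.*

*Proof:* Let $v\ne0$ have support $X$, and suppose that $Av$ vanishes on a set $Z\subseteq N(X)$. We claim that $|Z|<|X|$. Scale $v$ so that one entry is 1, and let $E$ be the number of edges. For each $i\in Z$, the equation $(Av)_i=0$ expresses one weight in row $i$ rationally in terms of $v$ and the other weights in that row. All $E$ weights therefore lie in a field generated over $\mathbb Q$ by $E-|Z|+|X|-1$ numbers. Algebraic independence forces $|Z|\le|X|-1$.

This claim replaces Lemma 3(ii) in the proofs of (i) and (iv). ∎

With somewhat more expansion we obtain the same kind of conclusion as [1], namely exact recovery of real signals in linear time. We delete edges at geometrically spaced rates, a device from radio broadcasting [22]. It was applied to expanders in [23], where the selection depends on the set $X$. Here one subgraph must serve all sets.

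**Theorem 4 (Exact recovery in linear time).** *Let $J=1+\lceil\log_2d\rceil$, and let $G$ be a $(K,h)$ expander with degrees at most $c$ and $d$ and with $h\ge48J\ln(8D^3)$. There is a weighting of $G$, by zeros and bounded powers of two, from which every $x\in\mathbb R^n$ with at most $K/D^{25}$ nonzero entries can be recovered exactly in $O(n)$ operations.*

*Proof:* Each check independently draws $\tau$ uniformly from $\{0,\dots,J-1\}$, and then keeps each of its edges independently with probability $2^{-\tau}$. Suppose that a check has $s\ge1$ neighbors in $X$. Given $\tau=\lceil\log_2s\rceil$, it keeps exactly one edge to $X$ with probability

$$s2^{-\tau}(1-2^{-\tau})^{s-1}\ge\frac1{2e}>\frac16.$$

For $|X|\le K$, the number of unique neighbors of $X$ in the resulting subgraph is thus a sum of independent indicators with mean

$$M\ge h|X|/(6J)\ge8|X|\ln(8D^3).$$

Since $M/2\ge2|X|$, the Chernoff bound shows that this number is below $2|X|$ with probability at most $e^{-M/8}\le(8D^3)^{-|X|}$. By Lemma 1 and summation over components, there is a subgraph in which every $X$ with $|X|\le K$ has at least $2|X|$ unique neighbors.

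This subgraph is a $(K,2)$ expander. Weight it as in Theorem 2, with $u=6$, and compute $L\supseteq S$. As long as some entries in $L$ are unknown, their set has a unique neighbor, and the gap at that check determines one of them exactly. Each such step has constant cost. ∎

*Remarks:* For regular graphs with a fixed ratio $r=m/n$ we have $d=c/r$, so the condition on $h$ is of order $\log^2c$. Thus $3/4$ can be replaced by any fixed $\beta>0$ once $c$ is large enough, at the price of a smaller recoverable fraction $k/n$.

## IV. COMPRESSIVE SENSING FOR APPROXIMATELY SPARSE SIGNALS USING WEIGHTED GRAPHS

Theorem 2 relies on measurements being exactly zero, but a threshold test can take the place of that requirement. Unlike the two-level model of [1], the next result allows the significant entries to have arbitrary amplitudes.

**Theorem 5 (Approximately sparse signals).** *Let $G$, $A$ and $k$ be as in Theorem 2. Suppose that $x=v+z$ and $y=Ax+e$, where $v$ has at most $k$ nonzero entries,*

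$$\|v\|_\infty\le R,\qquad \|z\|_\infty\le\lambda,\qquad \|e\|_\infty\le\lambda,$$

*and $R\ge2\lambda>0$ are given. In $O(n+k\log(R/\lambda))$ operations one can compute $\hat x$ with*

$$\|x-\hat x\|_\infty\le Ck^C\lambda,$$

*where $C$ depends only on $c$, $d$ and $h$.*

*Proof:* Put $\nu=d2^Q\lambda$, so that $\|y-Av\|_\infty\le\nu$. Let $S$ be the support of $v$, and run Algorithm 1 on

$$T=\{i:|y_i|>\nu\}\subseteq N(S).$$

Write $v=v'+v''$, with $v'$ supported in $L$ and $v''$ outside $L$. At every check outside $T\cup N(L)$ we have $|(Av'')_i|\le2\nu$. By (9) and Lemma 3(ii),

$$\|v''\|_\infty\le8\Lambda(k)\nu.$$

If $L$ is empty, output zero. Otherwise note that $\|y-Av'\|_\infty\le\nu'$, where $\nu'=d2^{Q+3}\Lambda(k)\nu$. Run Algorithm 2 with $b=\lceil\log_2R\rceil$ and $a=\lceil\log_2\nu'\rceil+1$. Lemma 6 gives the stated running time and

$$\|v'-\hat x\|_\infty\le4\nu'\Lambda(|L|).$$

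Since $|L|=O(k)$ and $\Lambda$ grows polynomially, adding the bounds on $v''$ and $z$ completes the proof. ∎

*Remarks:* In the two-level model of [1] there is no loss depending on $k$. Suppose that $\|x-\ell s\|_\infty\le\rho$, where the level $\ell$ is known, $s\in\{0,\pm1\}^n$ is $k$-sparse, and $d2^Q\rho<\ell$. Rounding $Ax/\ell$ to the nearest integer vector gives $As$. Theorem 2(ii) then finds all signs and positions in $O(n)$ operations, for any $h>1$.

## V. LIMITING EXAMPLES

Our constants are too large for simulations to be informative. We instead show that three features of the results cannot be removed.

For any $\beta<1$ and large $n_0$ there are regular $(\alpha n_0,\beta c)$ expanders with $n_0$ variable nodes, $n_0/2$ checks and constants $\alpha,c$ [1, Theorem 1]. Replace each variable node of such a graph by $t$ copies with the same neighbors. A set $X$ contains copies of at least $|X|/t$ original nodes, so the new graph is a bounded-degree $(\alpha n_0,\beta c/t)$ expander.

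*Weights are necessary.* With $t=2$ the expansion is $\beta c/2$, yet the adjacency matrix has equal columns. It cannot distinguish even 1-sparse signals. This is the obstruction at one half found in [6].

*The threshold is 1.* With $t=c+1$, the copies of one node give $c+1$ columns supported on $c$ rows. Every weighting then has a nonzero kernel vector with at most $c+1$ nonzero entries, as in the necessity argument of [10]. Two adjacent original nodes have at most $2c-1$ neighbors, so $c\to\infty$ as $\beta\to1$. The expansion $\beta c/(c+1)$ therefore tends to 1, and recovery at linear sparsity cannot be guaranteed for any $h<1$.

*Theorem 5 must lose a power of $k$.* This follows from a standard trace argument [24]. Let $A$ be any matrix with $m\le rn$ rows, $r<1$, and let $\Pi$ be the orthogonal projection onto its kernel. Some diagonal entry $\Pi_{jj}$ is at least $1-r$. Dividing the $j$-th column of $\Pi$ by $\Pi_{jj}$ gives a kernel vector $x$ with $x_j=1$ and $\|x\|_2^2\le1/(1-r)$. All but its $k$ largest entries are at most $\lambda=((1-r)k)^{-1/2}$ in magnitude. Since $x$ and $0$ have the same measurements, every decoder errs on one of them by at least $\frac12\sqrt{(1-r)k}\,\lambda$.

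## VI. CONCLUSIONS

The strong expansion required in [1] comes from giving all edges the same weight. On a bounded-degree graph whose sets of size up to $\alpha n$ expand by any fixed factor above 1, suitable bounded weights allow efficient recovery of all signed signals with a small linear number of nonzero entries. No factor below 1 is sufficient.

We have not settled the boundary case $h=1$. For arbitrary real amplitudes and $h$ near 1, our exact recovery takes quadratic time, and we do not know whether linear time is possible there. It also remains to find the bounded weights deterministically and to improve the fraction in (2).

## REFERENCES

[1] W. Xu and B. Hassibi, "Efficient compressive sensing with deterministic guarantees using expander graphs," *Proc. IEEE Information Theory Workshop*, 2007.

[2] M. Sipser and D. Spielman, "Expander codes," *IEEE Trans. Inform. Theory*, 42(6), 1996.

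[3] S. Jafarpour, W. Xu, B. Hassibi and R. Calderbank, "Efficient and robust compressed sensing using high-quality expander graphs," arXiv:0806.3802.

[4] R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," arXiv:0804.4666.

[5] R. Mendoza-Smith and J. Tanner, "Expander $\ell_0$-decoding," arXiv:1508.01256.

[6] M. Viderman, "Linear-time decoding of regular expander codes," *ACM Trans. Computation Theory*, 5(3), 2013.

[7] V. Chandar, D. Shah and G. Wornell, "A simple message-passing algorithm for compressed sensing," arXiv:1001.4110.

[8] K. Cheng, M. Ouyang, C. Shangguan and Y. Shen, "When can an expander code correct $\Omega(n)$ errors in $O(n)$ time?" arXiv:2312.16087.

[9] Z. Zhou and Z. Guo, "Improved decoding of Tanner codes," arXiv:2501.12293.

[10] M. A. Khajehnejad, A. Dimakis, W. Xu and B. Hassibi, "Sparse recovery of positive signals with minimal expansion," arXiv:0902.4045.

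[11] E. Upfal, "Tolerating a linear number of faults in networks of bounded degree," *Information and Computation*, 115(2), 1994.

[12] T. Saranurak and D. Wang, "Expander decomposition and pruning: Faster, stronger, and simpler," *Proc. SODA*, 2019.

[13] K. Mulmuley, U. Vazirani and V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, 7(1), 1987.

[14] S. Gollakota and D. Katabi, "ZigZag decoding: Combating hidden terminals in wireless networks," *Proc. ACM SIGCOMM*, 2008.

[15] T. Nozaki, "Zigzag decodable fountain codes," arXiv:1605.09125.

[16] N. Alon and J. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016, Lemma 5.1.1.

[17] J. Hopcroft and R. Karp, "An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs," *SIAM J. Computing*, 2(4), 1973.

[18] M. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *J. Res. Nat. Bur. Standards*, 49(6), 1952.

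[19] R. M. Tanner, "Explicit concentrators from generalized $N$-gons," *SIAM J. Algebraic and Discrete Methods*, 5(3), 1984.

[20] R. Moser and G. Tardos, "A constructive proof of the general Lovász local lemma," *J. ACM*, 57(2), 2010.

[21] B. Haeupler, B. Saha and A. Srinivasan, "New constructive aspects of the Lovász local lemma," *J. ACM*, 58(6), 2011.

[22] R. Bar-Yehuda, O. Goldreich and A. Itai, "On the time-complexity of broadcast in multi-hop radio networks," *J. Computer and System Sciences*, 45(1), 1992.

[23] S. Attali, M. Parter, D. Peleg and S. Solomon, "Wireless expanders," arXiv:1802.07177.

[24] A. Cohen, W. Dahmen and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, 22(1), 2009.
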